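# BOUNDS ON THE NUMBER OF BENDERS CUTS NEEDED TO VERIFY A FORECAST HORIZON IN NONHOMOGENEOUS MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

### Abstract

Bean, Hopp and Duenyas verify forecast horizons by Benders decomposition of a mixed integer program. We bound the worst case number of cuts this requires at horizon $N$, for fixed numbers of states and actions and nondegenerate rewards. With two states, $O(N^2)$ well chosen cuts suffice. With three states and two actions, the number is $4^N$ up to polynomial factors. With $n$ states and two actions, its growth factor per stage is $(1-o(1))2^n$ as $n\to\infty$, nearly that of complete enumeration. The lower bounds hold for every choice of cuts and for branch and bound with general disjunctions on the action variables. They remain exponential when the exact convex hull of every $w$ consecutive stages is added, for $w$ up to a small constant fraction of $N$.

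## 1. Introduction

A forecast horizon for a nonhomogeneous Markov decision process (NMDP) is a time beyond which the data cannot change the optimal first decision. The tail value rule of Bès and Lasserre (1986) finds such horizons cheaply, but they can be long. The rule of Hopp (1989) finds shorter ones by asking whether one first action is optimal for every admissible salvage vector. Later work treats multiple optima (Cheevaprawatdomrong et al. (2007)) and unbounded rewards (Neustroev, de Weerdt and Verzijlbergh (2019)).

Bean, Hopp and Duenyas (1992), hereafter BHD, evaluate Hopp's rule with a mixed integer program. Each of their Benders cuts disposes of a combination of actions, as in the later method of Codato and Fischetti (2006). A handful of cuts settles each of their examples, all of which stop by $N=2$. We know of no earlier nontrivial bounds on how this number grows with $N$.

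In this paper we show that, from three states on, exponentially many cuts can be necessary however they are chosen. We also give a rule for choosing cuts when rewards are nondegenerate. It needs polynomially many with two states, and it attains the best possible growth rate with three states and two actions.

Exponential lower bounds for branch and bound on other problems go back to Jeroslow (1974). General disjunctions are treated by Dadush and Tiwari (2020) and Dey, Dubey and Molinaro (2023). We use the hiding set argument of Kaibel and Weltge (2015), which Gläser and Pfetsch (2024) apply to search trees. We also borrow the repeated folding construction of Montúfar et al. (2014) for neural networks. In that setting, Anderson et al. (2020) give convex hull formulations of single maximizations, and Mao, Zhang and Vechev (2024) show that relaxations spanning several layers can remain inexact. Our lower bound measures how much enumeration is left after strengthening of this kind.

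Our processes have states $1,\ldots,n$, with $m\ge2$ actions in each state and stage. They have rewards $r_k(i,a)\ge0$, transition rows $p_k^i(a)$ and discount factor $0<\alpha\le1$. We write $\mathbf 1$ for the vector of ones.

Section 2 recalls the integer program and defines certificates. Section 3 proves the lower bound. Section 4 gives the rule for choosing cuts. Section 5 compares the bounds, and Section 6 concludes.

## 2. Certificates for the Stopping Rule

Given a salvage vector $v_{N+1}=L$, the dynamic program is

$$v_k(i)=\max_a Q_k(i,a),\qquad Q_k(i,a)=r_k(i,a)+\alpha\,p_k^i(a)\cdot v_{k+1}.\tag{1}$$

Let $\bar r$ be the supremum of the differences between rewards in the same stage. Let $a_0$ be the supremum of the total variation distances between transition rows in the same stage. As in BHD, assume $\alpha a_0<1$ and put

$$M=\bar r/(1-\alpha a_0),\qquad \Lambda=[0,M]^{n-1}\times\{0\}.$$

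The stopping rule holds at $N$ if some action $\bar a$ is optimal in the initial state $\bar\imath$ for all $L\in\Lambda$. Given a candidate $\bar a$, call the other initial actions *rivals*.

BHD's program (MIP) minimizes $Q_0(\bar\imath,\bar a)-v_0(\bar\imath)$ over $L\in\Lambda$, subject to the inequalities $v_k(i)\ge Q_k(i,a)$. Binary variables $y_k(i,a)$ select a rival at stage 0 and one action in each state at stages $1,\ldots,N$. We call such a vector $y$ a *selection*. The constraints

$$v_k(i)\le Q_k(i,a)+(1-y_k(i,a))H,$$

with $H\ge M$ large, make the selected inequalities tight. The candidate passes if no feasible point has negative objective. It makes no difference below whether the stage 0 inequality for $\bar a$ itself is included.

A cut in BHD's master problem (I2) comes from an extreme point or ray of the dual subproblem. It names a set $Y_2$ of triples $(k,i,a)$ and a number $K$, with $K=\infty$ for a ray. By duality, the objective is at least $K$ whenever all the inequalities hold and those in $Y_2$ are tight. The horizon is verified when every selection contains the set $Y_2$ of a cut with $K\ge0$.

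We prove the lower bound for a much larger class of methods. An *exact solution* on stages $j,\ldots,k$ consists of vectors $v_j,\ldots,v_{k+1}$ satisfying (1), with binary variables selecting maximizers. At stage 0 the maximum is over the rivals in state $\bar\imath$. We require $v_{k+1}\in\Lambda$ if $k=N$, and $v_{k+1}\in\Lambda+\mathbb R_+\mathbf 1$ otherwise.

**Definition 1** *The relaxation $R_w$ consists of all $(v,y)$ whose restriction to each interval of at most $w$ stages is a convex combination of exact solutions on that interval. A $w$-certificate is a family of convex sets in $y$-space that covers all selections, such that the objective is nonnegative at every $(v,y)\in R_w$ with $y$ in one of the sets.*

The linear relaxation of (MIP) contains $R_w$. Hence each of the following, if it verifies the horizon, gives a $w$-certificate.

- A family of cuts in (I2). Take the sets $\{y:y=1\text{ on }Y_2\}$ for the cuts with $K\ge0$.
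- A family of ordinary linear Benders cuts. Take the half-space on which each cut proves infeasibility or a nonnegative bound.
- A branch and bound tree with arbitrary integer disjunctions on $y$. Take its leaves.

This remains true after adding any inequalities valid for the exact solutions on $w$ consecutive stages. Cuts inherited from shorter horizons for the same candidate (Lemma 4 of BHD) are also covered. Indeed, truncating a point of $R_w$ and subtracting suitable multiples of $\mathbf 1$ gives a point of the shorter relaxation with the same objective.

**Lemma 1** *Let $\mathcal Y$ be a set of selections. Suppose that for all distinct $y,y'\in\mathcal Y$, some point $(v,(y+y')/2)\in R_w$ has negative objective. Then every $w$-certificate has at least $|\mathcal Y|$ members.*

**Proof:** A convex set containing $y$ and $y'$ contains their midpoint, so it cannot be a member. ∎

A *word* is a sequence of decision rules on consecutive stages among $1,\ldots,N$. It is *optimal* for a terminal vector if all its actions are maximizers when (1) is started from that vector. It is *strictly optimal* if they are the only maximizers.

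**Definition 2** *The rewards are nondegenerate if every word that is optimal for some terminal vector in $\mathbb R^n$ is strictly optimal for some terminal vector in $\mathbb R^n$.*

**Lemma 2** *For fixed transition probabilities, $\alpha$ and $N$, the rewards are nondegenerate outside a finite union of hyperplanes.*

**Proof:** A word is optimal for $L$ when $A_f\cdot L+b_f\ge0$ for each unselected triple $f$ in its stages. Here $A_f$ does not depend on the rewards, and $b_f$ is $-r_f$ plus a linear function of the selected rewards. Suppose this system is feasible but not strictly feasible. By duality, $\sum_f\lambda_fb_f=0$ at some vertex of the polytope

$$\Big\{\lambda\ge0:\ \sum_f\lambda_f=1,\ \sum_f\lambda_fA_f=0\Big\}.$$

This is one of finitely many nontrivial linear equations in the rewards. ∎

## 3. Constructing Hard Problems

**Theorem 1** *Fix $n\ge3$ and $m\ge2$, and let $\beta$ be any applicable number among*

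$$(2m-1)^{\lfloor n/2\rfloor},\qquad 2m\ \ (n=3),\qquad (2^{\lfloor n/2\rfloor}-1)(2^{\lceil n/2\rceil}-1)\ \ (m=2).$$

*There is a constant $C=C(n,m)$ with the following property. For every $\alpha\in(0,1]$ and all integers $1\le w<N$, there is an NMDP with nondegenerate rewards and $a_0\le1/2$ such that*

*(a) $N$ is the first horizon at which the stopping rule holds, and*

*(b) every $w$-certificate has at least $\beta^N/(NC^w)$ members.*

In the construction, each stage offers $\beta$ decision rules, and the value vector carries a running total that depends on the rules used. The candidate loses only if the total comes very close to a target that no word attains. Averaging two words lets the relaxation hit the target exactly.

### 3.1 Scores

It is convenient to work with a recursion

$$u_k(i)=\max_a\{b_k(i,a)+c_k(i,a)\cdot u_{k+1}\},\qquad c_k(i,a)\cdot\mathbf 1=0.\tag{2}$$

We call these affine functions *scores*. If fewer than $m$ are specified in a state, we add copies of one of them with smaller constant terms.

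Any such recursion can be realized by an NMDP. Let $\phi=(1,\ldots,1,0)$ and $\sigma_k=\sigma(\alpha\nu)^{N+1-k}$, and set

$$p_k^i(a)=\mathbf 1/n+\nu c_k(i,a),\qquad r_k(i,a)=2+\phi_i-\alpha\,p_k^i(a)\cdot\phi+\sigma_kb_k(i,a).$$

For small $\nu,\sigma>0$, probabilities and rewards are positive and $a_0\le1/2$. At stage 0, give the states other than $\bar\imath$ uniform transitions and reward 6, so that $M>2$. After stage $N$, use uniform transitions and rewards $\phi_i$.

If $v_{k+1}=\phi+\sigma_{k+1}u+o\mathbf 1$, then

$$Q_k(i,a)=\phi_i+\sigma_k\big(b_k(i,a)+c_k(i,a)\cdot u\big)+\big(2+\alpha o+\alpha\sigma_{k+1}\mathbf 1\cdot u/n\big).\tag{3}$$

The last term does not depend on $(i,a)$, so (1) and (2) have the same maximizers. It is affine in $(u,o)$, so the correspondence preserves averages of trajectories on any interval of stages.

Normalize salvage vectors by $u_{N+1}(n)=0$ and $o=0$. Since $M>2$, any given finite collection of trajectories then meets the restrictions involving $\Lambda$ once $\sigma$ is small. It therefore suffices to construct the example in the form (2).

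### 3.2 Folds

**Definition 3** *A fold of degree $\beta$ consists of the following rational data: a map $F:\mathbb R^e\to\mathbb R^n$ whose coordinates are maxima of at most $m$ affine functions; linear maps $\rho:\mathbb R^n\to\mathbb R^e$ and $\tau:\mathbb R^n\to\mathbb R$ vanishing on $\mathbf 1$; and a vector $d$ with $\rho d=0$ and $\tau d=1$. We require that*

*(i) $\|\rho F(x)\|\to\infty$ as $\|x\|\to\infty$;*

*(ii) $\rho F$ has exactly $\beta$ zeros, and at each of them all maximizers are unique and the derivative of $\rho F$ is invertible;*

*(iii) the derivatives of $(\rho F,\tau F)$ at different zeros are different.*

These conditions make $(\rho,\tau)$ surjective, so $e\le n-2$.

**Lemma 3** *There is a fold of each degree listed in Theorem 1.*

**Proof:** Put $\ell_0=0$ and $\ell_j(x)=\ell_{j-1}(x)+j(x-j)$. Among $\ell_0,\ldots,\ell_J$, let $g$ be the maximum of those with even index and $h$ the maximum of those with odd index.

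The sequence $\ell_j(x)$ rises strictly while $j<x$ and falls strictly when $j>x$. Hence $g=h$ exactly at $x=1,\ldots,J$. Near $x=j$ the two maximizers are unique, with indices $j-1$ and $j$, and

$$g(x)-h(x)=(-1)^jj(x-j).$$

These slopes are nonzero and distinct. Also $|g-h|\to\infty$ in both directions.

*First degree.* Take $J=2m-1$ and $e=\lfloor n/2\rfloor$. For $q\le e$, let

$$F_{2q-1}=g(x_q),\qquad F_{2q}=h(x_q),\qquad(\rho u)_q=u_{2q-1}-u_{2q}.$$

If $n$ is odd, let $F_n=0$. Take $\tau u=u_1-u_3$ and $d=(1,1,0,\ldots,0)$. Conditions (i)–(iii) follow from the properties of $g-h$.

*Second degree.* Take $J=2m$ and $e=1$. Let

$$F_1=\max\{\ell_0,\ell_2,\ldots,\ell_{2m-2}\},\qquad F_2=\max\{0,\ell_{2m}-\ell_{2m-2}\},\qquad F_3=h/2.$$

Then $F_1+F_2=g$, and all maximizers are unique at $1,\ldots,2m$. With $\rho u=u_1+u_2-2u_3$ we have $\rho F=g-h$. Take $\tau u=u_1-u_3$ and $d=(1,-1,0)$.

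*Third degree.* Split the states into consecutive blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Identify $\mathbb R^{n-2}$ with the vectors $x\in\mathbb R^n$ that sum to zero on each block. Let $\rho$ subtract the block means, let $\tau u=u_1-u_n$, and let $d$ be the indicator of the first block. For $i$ in a block of size $q$, put

$$\xi_i=x_i+1,\qquad F_i=\max\{\xi_i,-q\xi_i\}.$$

Suppose $F$ has the constant value $\lambda\ge0$ on this block. Then some $j$ of the $\xi_i$ equal $\lambda$ and the rest equal $-\lambda/q$, so

$$\lambda\,\big(j-(q-j)/q\big)=q.\tag{4}$$

The factor in parentheses is never zero, and it is positive exactly when $j\ge1$. This gives $2^q-1$ solutions, all with unique maximizers.

With right side zero, (4) forces $\lambda=0$. This shows that the derivatives in (ii) are invertible. It also shows that the positively homogeneous map obtained by putting $\xi=x$ vanishes only at zero. Since $\rho F$ is within a constant of that map, (i) follows.

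For (iii), note that the kernel of $(\rho,\tau)$ is spanned by $\mathbf 1$. Varying $x$ in one block leaves $F$ unchanged on the other. So the derivative of $(\rho F,\tau F)$ determines the derivative of $F$, and hence the maximizers in each block of size at least two. A block of size one has only one solution. ∎

### 3.3 Proof of Theorem 1

Take a fold of degree $\beta$. Index its zeros $x^\pi$ by their decision rules $\pi\in\Pi$, which are distinct by (iii). Let $P_\pi$ be the derivative of $F$ at $x^\pi$, and put

$$J_\pi=\rho P_\pi,\qquad\gamma_\pi=\tau P_\pi J_\pi^{-1}.$$

We may assume that the functionals $\gamma_\pi$ are distinct. To arrange this, replace $F(x)$ by $F(x)+\chi(x)d$ for a linear functional $\chi$. This preserves $\rho F$ and the maximizers, and adds $\chi J_\pi^{-1}$ to $\gamma_\pi$. If $J_\pi=J_{\pi'}$, then (iii) keeps $\gamma_\pi$ and $\gamma_{\pi'}$ apart. Otherwise their equality is a proper affine condition on $\chi$, and a rational $\chi$ avoids all such conditions.

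**The folding stages.** Let $\epsilon>0$ be a small rational number, depending only on the fold. From a vector $u$ read off $x=\rho u/\epsilon$ and $t=\tau u$. At stages $N,N-1,\ldots,2$ use the map

$$u\mapsto F(x)+td,$$

omitting $td$ at stage $N$. This has the form (2). Number these stages as *steps* $s=1,\ldots,T$ in order of computation, where $T=N-1$. Then

$$x_s=\rho F(x_{s-1})/\epsilon,\qquad t_s=t_{s-1}+\tau F(x_{s-1}),\qquad t_0=0.$$

The maximizers at step $s$ depend only on $x_{s-1}$.

A *forced trajectory* of a word $\omega=(\pi_1,\ldots,\pi_T)\in\Pi^T$ uses the actions of $\omega$ whether or not they are optimal. It satisfies

$$x_{s-1}=x^{\pi_s}+\epsilon J_{\pi_s}^{-1}x_s,\qquad t_s=t_{s-1}+\tau F(x^{\pi_s})+\epsilon\gamma_{\pi_s}x_s.\tag{5}$$

Any one $x_s$ can be prescribed by choice of the salvage vector. Along forced trajectories of $\omega$, the total $t_s$ is an affine function of $x_s$, with linear part

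$$D_s(\omega)=\epsilon\gamma_{\pi_s}+\epsilon^2\gamma_{\pi_{s-1}}J_{\pi_s}^{-1}+\cdots=\epsilon\gamma_{\pi_s}+O(\epsilon^2).$$

The error term is a geometric series, so it is uniform in $s$ and $\omega$.

Use the $\ell_1$ norm on $\mathbb R^e$ and the induced norms on linear maps. Choose $\kappa\in(0,1]$ such that each $\pi$ is strictly optimal on the closed ball of radius $2\kappa$ about $x^\pi$. Let $R=1+\max_\pi\|x^\pi\|$. Now fix $\epsilon$ small enough that, for some constant $c_0>0$:

(A) $\|\rho F(x)\|\le\epsilon R$ implies that $x$ is within $\kappa$ of a zero;

(B) $\epsilon\|J_\pi^{-1}\|\le\min\{1/2,\kappa/R\}$ for all $\pi$;

(C) $\|D_s(\omega)\|\le1$ always, and $\|D_s(\omega)-D_s(\omega')\|\ge c_0$ whenever $\pi_s\ne\pi'_s$.

Condition (A) is possible by (i) and compactness.

By (A) and backward induction, every true trajectory with $\|x_T\|\le1$ follows a word in $\Pi^T$. Conversely, by (B), the forced trajectory of $\omega$ with $x_T=0$ has each $x_{s-1}$ within $\kappa$ of $x^{\pi_s}$, so it is a true trajectory. Call it the *base trajectory* of $\omega$, and write $t(\omega)$ for its final total. We have $|t(\omega)|\le c_1T$ for a constant $c_1$.

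**The target.** Let $B\ge1$ bound all $\|J_\pi\|/\epsilon$, and put $\Delta=c_0\kappa B^{-w}/2$. Fix the last $w-1$ letters arbitrarily, which leaves $\beta^{N-w}$ words. Some interval $I$ of length $\Delta$ contains $t(\omega)$ for a set $\Omega$ of these words with

$$|\Omega|\ge\frac{\beta^{N-w}}{1+2c_1T/\Delta}\ge\frac{\beta^N}{NC^w}.\tag{6}$$

Choose $\theta\in I$ different from $t(\omega)$ for every $\omega\in\Pi^T$. Choose $0<\eta\le1/2$ with $|t(\omega)-\theta|\ge2\eta$ for all $\omega\in\Pi^T$.

At stage 1, states $1,\ldots,e$ compute the absolute values of the coordinates of $x_T$, and state $e+1$ computes $|t_T-\theta|$. Each uses two scores. The remaining states, which include state $n$, have score zero. At stage 0, give one rival score zero and give $\bar a$ the score

$$\psi=\sum_{i\le e+1}\big(u_1(i)-u_1(n)\big)-\eta=\|x_T\|+|t_T-\theta|-\eta.$$

Any further rivals have negative constant scores.

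**The stopping rule holds at $N$.** If $\|x_T\|>1$, then $\psi\ge\eta$. Otherwise the trajectory follows some word $\omega$, and (C) gives $|t_T-t(\omega)|\le\|x_T\|$. Therefore

$$\psi\ge|t(\omega)-\theta|-\eta\ge\eta.$$

So $\bar a$ is the unique optimal action for every salvage vector.

**It fails earlier.** Take a base trajectory, add $(\theta-t(\omega))d$ to the output of stage $N$, and continue the recursion. The result has $\psi=-\eta$. Its vectors supply, for each shorter horizon, a salvage vector for which $\bar a$ is not optimal. The unshifted trajectory supplies one for which only $\bar a$ is optimal. This proves (a).

**Midpoints.** Let $\omega,\omega'\in\Omega$ be distinct, and let $l$ be the last step at which they differ. Then $l+w-1\le T$, and their base trajectories have the same $x_l,\ldots,x_T$.

Displace $x_l$ by $\delta$ for $\omega$ and by $-\delta$ for $\omega'$, where $\|\delta\|\le\kappa B^{-w}$. Form the two forced trajectories and let $Z$ be their average. Displacements shrink at earlier steps and grow by at most a factor $B$ at each later step. Hence *both forced trajectories use strictly optimal actions through step $l+w-1$.*

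After step $l$ the words agree, so $Z$ itself obeys their common affine recursion. In $Z$ the displacements of $x_l$ cancel. Hence *$Z$ uses strictly optimal actions after step $l$*, and it ends with

$$x_T=0,\qquad t_T=\tfrac12\big(t(\omega)+t(\omega')\big)+\tfrac12\big(D_l(\omega)-D_l(\omega')\big)\delta.$$

The first term lies in $I$. By (C), the second can take any value in $[-\Delta,\Delta]$. Choose $\delta$ so that $t_T=\theta$, and continue $Z$ exactly through stages 1 and 0. Then $\psi=-\eta$.

At $Z$, the two scores in each absolute value at stage 1 are tied. Raise the first of each pair by $\eta/(2n)$. A single stage 1 rule is now strictly optimal at all the points $Z$, and $\psi$ is still negative there. The proof of (a) is unaffected. Extend each word of $\Omega$ to a selection by this rule and the rival with score zero.

Let $y,y'$ be the selections for $\omega,\omega'$, and consider an interval of at most $w$ stages. If it contains a step numbered at most $l$, it lies within steps $1,\ldots,l+w-1$. There $(Z,(y+y')/2)$ is the average of two exact solutions. On any other such interval it is itself an exact solution. Thus, after the realization (3), this point lies in $R_w$ and has objective $\sigma_0\psi<0$. Lemma 1 and (6) give (b).

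**Nondegeneracy.** Keep the finitely many starting vectors used above, and perturb the constant terms of the scores. The strict optimality conditions and the inequalities $\psi<0$ persist. So does $\psi>0$ on all true $N$ stage trajectories, because the maps in (2) are globally Lipschitz. By Lemma 2, the perturbation can make the rewards nondegenerate. ∎

For fixed $n$, $m$ and rational $\alpha$, all tolerances in this proof can be taken to be $2^{-O(N)}$, and Lemma 2 excludes $2^{O(N)}$ hyperplanes. The data can therefore be chosen with $O(N)$ bits per entry.

## 4. A Window Rule for Choosing Cuts

For a selection $y$, let $z[j,k]$ be the optimal value of the linear program that keeps $L\in\Lambda$ and all the inequalities $v\ge Q$, but imposes the selected equalities only at stages $j,\ldots,k$. Put $z[j,k]=\infty$ if it is infeasible.

**Window Algorithm**

**Step 1:** Find a selection $y$ containing none of the sets $Y_2$ generated so far. If there is none, stop: the candidate passes.

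**Step 2:** If $z[0,N]<0$, stop: the candidate fails.

**Step 3:** Shrink $[0,N]$ to an interval $[j,k]$ that is minimal under inclusion subject to $z[j,k]\ge0$.

**Step 4:** Add the cut from a dual extreme point or ray that proves $z[j,k]\ge0$. Go to Step 1.

Step 3 takes $O(N)$ linear programs. Omitting constraints restricts the dual region and its recession cone to faces, so Step 4 produces one of BHD's cuts. Its set $Y_2$ lies in the part of $y$ on $[j,k]$, which we call a *minimal window*.

Put

$$\mu=\sum_{j=0}^{n-2}\binom nj(m-1)^j.$$

**Theorem 2** *Fix $n,m\ge2$. With nondegenerate rewards, the Window Algorithm stops after*

$$O\Big(N^2\min\big\{\mu^N,\ N^{n-1}(4m)^{nN/2}\big\}\Big)$$

*cuts, where the implied constant depends only on $n$ and $m$.*

We need two counts. Adding a multiple of $\mathbf 1$ to a terminal vector changes no maximizer, so we regard terminal vectors as points of $V=\mathbb R^n/\mathbb R\mathbf 1$.

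**Lemma 4** *On $q$ given consecutive stages, at most $\mu^q$ words are strictly optimal somewhere on a given affine hyperplane of $V$.*

**Proof:** The case $n=2$ is immediate, since a hyperplane is then a point. Otherwise we use Theorem 3.6 of Montúfar, Ren and Zhang (2022): a map from $\mathbb R^e$ to $\mathbb R^n$ whose coordinates are maxima of $m$ affine functions has at most $\sum_{j\le e}\binom nj(m-1)^j$ linear regions.

Once the rules at later stages are fixed, the next stage to be computed is such a map on the hyperplane, with $e=n-2$. Distinct strictly optimal rules give distinct derivatives, so at most $\mu$ occur. Induction on $q$ completes the proof. ∎

The next proof adapts Seidel's (1995) argument for the upper bound theorem for polytopes.

**Lemma 5** *On $q\ge1$ given consecutive stages, the number of words that are strictly optimal somewhere in $V$ is $O(q^{n-1}(4m)^{nq/2})$.*

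**Proof:** Choose a witness in $V$ for each such word, and a simplex with all the witnesses in its interior. Let $D=nq$. Consider the terminal vector together with the $D$ values $v_k(i)$. Impose the $n$ simplex constraints, the $mD$ inequalities $v\ge Q$, and a large upper bound on the sum of the values. This defines a polytope of dimension $D+n-1$.

Perturb the right sides so that exactly $D+n-1$ constraints are tight at every vertex. Each word remains strictly optimal at its witness, so its $D$ constraints are all tight at some vertex. Such a vertex has $n-1$ further tight constraints, and hence serves at most $2^{n-1}$ words.

Orient the edges by a generic linear function. A vertex is the minimum of the face spanned by its rising edges and the maximum of the face spanned by its falling edges. One of these two faces is defined by at most $(D+n-1)/2$ tight constraints. That set of constraints, with the choice of minimum or maximum, determines the vertex.

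For the vertices in question, the set consists of part of a word and at most $n-1$ other constraints. The number of words is therefore at most

$$2^{n-1}\cdot2\cdot2^Dm^{(D+n-1)/2}\,(mD+n+2)^{n-1}.\qquad∎$$

**Proof of Theorem 2:** By Step 1, no minimal window is used twice, so it suffices to count them. There are $O(N)$ with at most two stages.

We first observe that $z[j,k]<0$ exactly when some $v_{k+1}$ makes the selected actions on $[j,k]$ optimal and, if $j=0$, makes the selected rival strictly better than $\bar a$. Here $v_{k+1}$ must lie in $\Lambda$ if $k=N$ and is unrestricted otherwise. Necessity is clear. For sufficiency, if $k<N$, add a large multiple of $\mathbf 1$ to $v_{k+1}$ to satisfy the later inequalities. Fill in the earlier stages by (1), and if $j>0$ raise $v_0(\bar\imath)$.

Now fix $j$ and $k$ with $k-j\ge2$, and fix the choices at stages $j$ and $k$. There are $O(N^2)$ ways to do so. We count the words $\omega$ on stages $j+1,\ldots,k-1$ that complete a minimal window.

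Let $C_\omega\subseteq V$ be the polyhedron of vectors $v_k$ for which $\omega$ is optimal. Let $P\subseteq V$ be the set of vectors $v_k$ obtained from an allowed $v_{k+1}$ for which the fixed stage $k$ rule is optimal. The polyhedron $P$ does not depend on $\omega$. It is an affine image of a polyhedron with $O(nm)$ constraints, so it can be described by a number of inequalities depending only on $n$ and $m$.

By minimality, $z[j+1,k]<0$, so $C_\omega$ meets $P$. Also $z[j,k-1]<0$. A vector $v_k$ witnessing this lies in $C_\omega$. It cannot lie in $P$, since then $z[j,k]<0$. Hence some inequality $f\le b$ describing $P$ holds at one point of $C_\omega$ and fails at another.

By nondegeneracy, the points where $\omega$ is strictly optimal form a convex dense subset of $C_\omega$. They therefore meet the hyperplane $f=b+\zeta$ for all small $\zeta>0$. One $\zeta$ serves all of the finitely many words. Lemma 4 now bounds the number of words $\omega$ by $O(\mu^N)$, and Lemma 5 gives the other bound. ∎

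## 5. Performance of the Decomposition

Consider the problems with $n$ states, $m$ actions and nondegenerate rewards that satisfy the stopping rule at $N$. For each, take the least number of cuts with which (I2) verifies the horizon. Let $S(n,m,N)$ be the largest of these numbers, and put

$$\Gamma(n,m)=\limsup_{N\to\infty}S(n,m,N)^{1/N}.$$

Complete enumeration corresponds to the rate $m^n$. Theorem 1 with $w=1$ and Theorem 2 give the following.

**Corollary 1**

*(a) For fixed $m$, $S(2,m,N)=O(N^2)$.*

*(b) $2m\le\Gamma(3,m)\le3m-2$. Moreover, $S(3,2,N)$ lies between constant multiples of $4^N/N$ and $N^24^N$.*

*(c) For $n\ge3$,*
$$(2^{\lfloor n/2\rfloor}-1)(2^{\lceil n/2\rceil}-1)\le\Gamma(n,2)\le2^n-n-1.$$

*(d) For $n\ge3$,*
$$(2m-1)^{\lfloor n/2\rfloor}\le\Gamma(n,m)\le(4m)^{n/2}.$$
*In particular, $\Gamma(n,m)$ has order $m^{n/2}$ for each fixed even $n\ge4$.*

BHD's test problems have two actions and 3, 10 or 20 states. Table 1 shows the worst case rates at those sizes.

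| States | Lower bound | Window Algorithm, at most | Enumeration |
|---:|---:|---:|---:|
| 3 | 4 | 4 | 8 |
| 10 | 961 | 1,013 | 1,024 |
| 20 | 1,046,529 | 1,048,555 | 1,048,576 |

Table 1: Growth Factor per Stage in the Number of Cuts, with Two Actions.

By Theorem 1, the same lower bounds on the rate hold for $w$-certificates whenever $w=o(N)$. With three states and two actions, then, general disjunctions and exact convex hulls on $o(N)$ consecutive stages together cannot improve on the rate attained by BHD's own cuts.

## 6. Conclusions and Further Work

With nondegenerate rewards and well chosen cuts, BHD's decomposition needs polynomially many cuts for two states. From three states on it can need exponentially many, even when cuts are carried over from shorter horizons and the formulation is strengthened locally. With two actions and many states, the worst case growth rate approaches that of enumeration.

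These are worst case results. In our examples the optimal action wins by a margin exponentially small in $N$, so they do not rule out good performance on typical data or when approximate optimality suffices. The lower bound does not cover methods that branch on continuous variables or introduce new integer variables. The upper bound counts cuts, and does not bound the time spent in the master problem.

The exact value of $\Gamma(4,2)$, which lies between 9 and 11, remains open. So does the order of $\Gamma(n,m)$ in $m$ for odd $n\ge5$. It would also be useful to know whether the structure of equipment replacement problems forces small certificates.

## References

[1] Anderson, R., J. Huchette, W. Ma, C. Tjandraatmadja and J.P. Vielma. 2020. Strong Mixed-Integer Programming Formulations for Trained Neural Networks. *Math. Prog.* **183**, 3-39.

[2] Bean, J.C., W.J. Hopp and I. Duenyas. 1992. A Stopping Rule for Forecast Horizons in Nonhomogeneous Markov Decision Processes. *Opns. Res.* **40**, 1188-1199. Labels cited here follow Technical Report 89-21, University of Michigan, revised 1991.

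[3] Bès, C. and J. Lasserre. 1986. An On-Line Procedure in Discounted Infinite-Horizon Stochastic Optimal Control. *J. Optim. Theory Appl.* **50**, 61-67.

[4] Cheevaprawatdomrong, T., I.E. Schochetman, R.L. Smith and A. Garcia. 2007. Solution and Forecast Horizons for Infinite-Horizon Nonhomogeneous Markov Decision Processes. *Math. O.R.* **32**, 51-72.

[5] Codato, G. and M. Fischetti. 2006. Combinatorial Benders' Cuts for Mixed-Integer Linear Programming. *Opns. Res.* **54**, 756-766.

[6] Dadush, D. and S. Tiwari. 2020. On the Complexity of Branching Proofs. *Proc. 35th Computational Complexity Conference.*

[7] Dey, S.S., Y. Dubey and M. Molinaro. 2023. Lower Bounds on the Size of General Branch-and-Bound Trees. *Math. Prog.* **198**, 539-559.

[8] Gläser, M. and M.E. Pfetsch. 2024. On Computing Small Variable Disjunction Branch-and-Bound Trees. *Math. Prog.* **206**.

[9] Hopp, W.J. 1989. Identifying Forecast Horizons in Nonhomogeneous Markov Decision Processes. *Opns. Res.* **37**, 339-343.

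[10] Jeroslow, R.G. 1974. Trivial Integer Programs Unsolvable by Branch-and-Bound. *Math. Prog.* **6**, 105-109.

[11] Kaibel, V. and S. Weltge. 2015. Lower Bounds on the Sizes of Integer Programs Without Additional Variables. *Math. Prog.* **154**, 407-425.

[12] Mao, Y., Y. Zhang and M. Vechev. 2024. Expressiveness of Multi-Neuron Convex Relaxations in Neural Network Certification. arXiv:2410.06816, revised version.

[13] Montúfar, G., R. Pascanu, K. Cho and Y. Bengio. 2014. On the Number of Linear Regions of Deep Neural Networks. *Advances in Neural Information Processing Systems* **27**.

[14] Montúfar, G., Y. Ren and L. Zhang. 2022. Sharp Bounds for the Number of Regions of Maxout Networks and Vertices of Minkowski Sums. *SIAM J. Appl. Algebra Geom.* **6**. Theorem numbering follows arXiv:2104.08135.

[15] Neustroev, G., M. de Weerdt and R. Verzijlbergh. 2019. Discovery of Optimal Solution Horizons in Non-Stationary Markov Decision Processes with Unbounded Rewards. *Proc. 29th International Conference on Automated Planning and Scheduling.*

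[16] Seidel, R. 1995. The Upper Bound Theorem for Polytopes: An Easy Proof of Its Asymptotic Version. *Comput. Geom.* **5**, 115-116.
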